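\documentclass{article}
\usepackage{amssymb,mathtools,geometry,amsthm}

\newcommand{\bin}{\{0,1\}}
\newcommand{\PPMk}[1]{\ensuremath{\mathrm{PPM}_{#1}}}
\newcommand{\PPMun}{\ensuremath{\mathrm{PPM}^*}}
\newcommand{\LZ}{\ensuremath{\mathrm{LZ}}}
\newcommand{\occ}[2]{\mathrm{occ}(#1,#2)}
\newcommand{\uh}{\upharpoonright}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Proof that \PPMun{} Compresses a Normal Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jordon and Moser showed that \PPMun{}, with escape Method C and no exclusions, has worst-case compression ratio $0$ on a normal binary sequence built from repeated de Bruijn strings. We give a short proof of their theorem. While a repeated string is being read, the number of earlier positions that still match it can only fall, and whenever it does not fall the encoder predicts correctly from a deterministic context. This observation replaces the case analysis of the original proof and works for every choice of de Bruijn strings in the construction. We also prove directly that the resulting sequences are normal and that neither Bounded PPM nor Lempel-Ziv 78 compresses them.
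\end{abstract}

\section{Introduction}

A binary sequence is \emph{normal}, in the sense of Borel \cite{borel}, if each string of length $k$ appears in it with limiting frequency $2^{-k}$. Lossless finite-state compressors cannot compress a normal sequence, by results of Schnorr and Stimm \cite{ss} and of Dai, Lathrop, Lutz and Mayordomo \cite{dllm}. Stronger compressors sometimes can. Lathrop and Strauss \cite{ls} showed this for the Lempel-Ziv 78 algorithm (LZ) \cite{lz}, and Carton and Perifel \cite{cp} showed it, over large enough alphabets, for deterministic pushdown transducers.

Prediction by Partial Matching (PPM), due to Cleary and Witten \cite{cw}, encodes each character using the frequencies of the characters that followed the same \emph{context} earlier in the input. Bounded PPM limits the length of contexts, whereas \PPMun{} \cite{ct} does not. Jordon and Moser \cite{jm} separated these algorithms with a single normal sequence $S$. Their main theorem is that \PPMun{} has worst-case compression ratio $0$ on $S$. They also show that the best-case ratios of Bounded PPM and LZ on $S$ are at least $1/2$ and $1$. The sequence is an instance of a construction of Pierce and Shields \cite{ps} (see also \cite{jm2}), who used it to separate LZ from a variant of Lempel-Ziv 77. Its $n$th section consists of $n$ cyclic shifts of a de Bruijn string of order $n$.

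The proof in \cite{jm} identifies the contexts that the encoder uses. It takes the lexicographically least de Bruijn strings and determines their first and last bits. It then sets aside a \emph{bad zone} in each section, shows that the particular context $010^{n-2}1$ occurs in no earlier section, and follows the extensions of this context. Three cases arise, according to whether $n$ is odd, a power of $2$, or neither.

In this paper we prove the same theorem, for the same encoder (Method C, no exclusions, exact arithmetic coding), with none of these steps. Instead of locating the bits that are predicted badly, we count them. When the encoder reads a string it has seen before, each earlier occurrence of the beginning of that string can spoil only one prediction, namely the one where it first disagrees with the input (Lemma \ref{repeat}). In the $n$th section there are at most $n^3$ such occurrences, while the repeated string has nearly $2^n$ bits. The argument treats all $n\geq 3$ alike and allows arbitrary de Bruijn strings. It therefore gives uncountably many sequences with the same separation, an infinite family of the kind asked for in \cite[Section 6]{jm}.

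Several ingredients are not ours. The construction and Lemma \ref{enum} are due to Pierce and Shields. From \cite{jm} we keep the idea of bounding the cost of an arbitrary bit by $O(\log n)$ through an occurrence count, and the telescoping sum over repetitions. Following a shrinking set of candidates is the standard analysis of the halving algorithm in online learning \cite{littlestone}. The closest use of it that we know is by Kosoy \cite[Theorem 4.6]{kosoy}, who takes the earlier occurrences of the current Lempel-Ziv 77 factor as candidates to bound the mistakes of a plurality-vote predictor. Our contribution is to observe that such a count controls the code length of \PPMun{} and yields the theorem directly. Everything we need about the sequences and the encoders is proved below.\footnote{Comparisons and statement numbers refer to the arXiv version of \cite{jm}. We have not compared our argument with the proceedings version or with Jordon's thesis \cite{thesis}.}

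\section{Preliminaries}

Strings and sequences are binary and indexed from $0$, and logarithms are in base $2$. We write $|x|$ for the length of $x$, $\lambda$ for the empty string, $x[i..j]$ for the bits of $x$ in positions $i$ to $j$, and $x\uh m$ for the prefix of length $m$. The number of possibly overlapping occurrences of $w$ in $x$ is $\occ{w}{x}$. Thus $S$ is normal if $\occ{w}{S\uh m}/m\to 2^{-|w|}$ for every string $w$.

A compressor $T$ has \emph{best-case} and \emph{worst-case compression ratios}
\[
\rho_T(S)=\liminf_{m\to\infty}\frac{|T(S\uh m)|}{m}
\qquad\text{and}\qquad
R_T(S)=\limsup_{m\to\infty}\frac{|T(S\uh m)|}{m}.
\]

\section{Description of the PPM Algorithms}

We use the algorithms of \cite[Section 3]{jm}. Suppose the encoder has read $x$. For a string $w$ and a bit $b$, put
\[
N(w,b)=\occ{wb}{x},\qquad N(w)=N(w,0)+N(w,1),
\]
and let $e(w)$ be the number of bits $b$ with $N(w,b)>0$. A \emph{relevant context} is a suffix $w$ of $x$ with $N(w)\geq1$. It is \emph{deterministic} if $e(w)=1$. If $w'$ is a suffix of $w$, then
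\begin{equation}\label{suffix}
N(w',b)\geq N(w,b)\qquad\text{for } b\in\bin .
\end{equation}
In particular, suffixes of relevant contexts are relevant, and suffixes of non-deterministic relevant contexts are non-deterministic.

To encode the next bit $b$ from a relevant context $w$, the encoder follows Method C \cite{moffat}, without exclusions. If $N(w,b)>0$, it transmits $b$ with probability
\[
\frac{N(w,b)}{N(w)+e(w)}.
\]
Otherwise it transmits an \emph{escape} with probability $e(w)/(N(w)+e(w))$, deletes the first bit of $w$, and tries again. After an escape from $\lambda$, or if no context is relevant, $b$ is transmitted with probability $1/2$. As the alphabet is binary, escapes occur only in deterministic contexts. The two algorithms differ in the context from which they start.

\subsection{Bounded PPM}

For a fixed $k\geq0$, the algorithm \PPMk{k} starts from the longest relevant context of length at most $k$.

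\subsection{\PPMun}

The algorithm \PPMun{} starts from the shortest deterministic relevant context. If there is none, it starts from the longest relevant context.

In \cite{jm} a context is extended in the stored model only when it has occurred at least twice. This rule omits no relevant context: a relevant context occurs twice in $x$, and hence so does each of its prefixes.

\subsection{Arithmetic Encoding}

The \emph{cost} of an input bit is the sum of $-\log q$ over the probabilities $q$ of the symbols transmitted for it, escapes included. With exact arithmetic coding \cite{wnc}, the length of the output is the total cost of the input bits plus $O(1)$. Transmitting the input length $m$ as well would add $O(\log m)$ bits and change no compression ratio.

\section{An Analysis of \PPMun}

\subsection{de Bruijn Strings}

A \emph{de Bruijn string of order $n$} is a string of length $2^n$ which, read cyclically, contains each string of length $n$ exactly once. Such strings exist for all $n\geq1$ \cite{db,martin}, and a cyclic shift of one is another. For the rest of the paper, fix an arbitrary de Bruijn string $d_n$ of each order $n\geq 1$.

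\subsection{Construction and Properties of $S$}

Write $n=2^st$ with $t$ odd, and let $d_{n,i}=d_n[i..2^n-1]\,d_n[0..i-1]$ be $d_n$ shifted left by $i$ places. Define
\[
S_n=(d_{n,0})^t\,(d_{n,1})^t\cdots(d_{n,2^s-1})^t
\qquad\text{and}\qquad
S=S_1S_2S_3\cdots .
\]
Taking every $d_n$ lexicographically least gives the sequence of \cite{jm}.

The section $S_n$ consists of $n$ \emph{rows} of length $2^n$, which we number $0,\dots,n-1$. Each row is $d_n$ shifted left by fewer than $n$ places. If the last bit of $S\uh m$ lies in $S_n$, then
\begin{equation}\label{length}
(n-1)2^{n-1}<m\leq n2^{n+1}.
\end{equation}

\begin{lemma}[Pierce and Shields]\label{enum}
Cutting $S_n$ into consecutive pieces of length $n$ gives each string of length $n$ exactly once.
\end{lemma}

\begin{proof}
The pieces of $(d_{n,i})^t$ are the cyclic substrings of $d_n$ that start at $i+2^str$ modulo $2^n$, for $0\leq r<2^{n-s}$. Since $t$ is odd, $tr$ runs through all residues modulo $2^{n-s}$. As $i$ runs from $0$ to $2^s-1$, every starting position is therefore used exactly once.
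\end{proof}

\begin{lemma}\label{normal}
$S$ is normal.
\end{lemma}

\begin{proof}
Fix $w$ of length $k\geq1$. A row of order $i\geq k$ contains $w$ cyclically exactly $2^{i-k}$ times, so the number of occurrences of $w$ in $S$ that start in this row differs from $2^{i-k}$ by at most $k$. The rows of order below $k$ have bounded total length. A prefix $S\uh m$ ending in $S_n$ consists of at most $n^2$ complete rows and fewer than $2^n$ further bits. Hence $\occ{w}{S\uh m}=2^{-k}m+O_k(n^2+2^n)$, and the error is $o(m)$ by \eqref{length}.
\end{proof}

\subsection{The Cost of a Bit}

We first show that no bit of $S$ is very expensive for \PPMun{}.

\begin{lemma}\label{any}
Let $n\geq3$. A string of length at least $n-2$ occurs at most $n^3-2$ times in $S_1\cdots S_n$, and each bit of $S_n$ costs \PPMun{} at most $6\log n$.
\end{lemma}

\begin{proof}
It suffices to count the occurrences of a string of length exactly $n-2$. It occurs at most $4$ times inside any row of order at most $n$, because two further bits, read cyclically, determine its position. At most $n-3$ other occurrences start in that row and run past its end. There are $n(n+1)/2$ rows, so the total is at most $n(n+1)^2/2\leq n^3-2$.

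Now consider a bit of $S_n$. All strings of length $n-1$ have already occurred, by Lemma \ref{enum}, so the suffixes of length at most $n-2$ are relevant and non-deterministic. The encoder therefore uses only contexts of length at least $n-2$. It escapes at most once, since the context below the shortest deterministic one is non-deterministic. So it transmits at most two symbols, each with probability at least $1/(N(w)+2)\geq n^{-3}$, where $w$ is the context used.
\end{proof}

The next lemma is the heart of the proof. It says that most bits of a repeated string are cheap, and it holds for any input.

\begin{lemma}\label{repeat}
Let $y=uv$ occur at position $p$ of the input. Suppose that at least $j\geq1$ occurrences of $y$, and at most $M$ occurrences of $u$, start before $p$. Then, in the occurrence at $p$, all but at most $M$ bits of $v$ cost \PPMun{} at most $\log(1+1/j)$ each.
\end{lemma}

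\begin{proof}
Let $c_\ell$ be the number of occurrences of $y\uh\ell$ that start before $p$. Then
\[
M\geq c_{|u|}\geq c_{|u|+1}\geq\dots\geq c_{|y|}\geq j,
\]
so $c_\ell=c_{\ell+1}$ for all but at most $M$ values of $\ell$ with $|u|\leq\ell<|y|$. Fix an $\ell$ with this equality, and put $w=y\uh\ell$ and $b=y[\ell]$. When $b$ is about to be encoded, $w$ is a suffix of the input read so far, and
\[
N(w)=c_\ell=c_{\ell+1}=N(w,b)\geq j.
\]
Thus $w$ is relevant and deterministic, and the encoder starts from a deterministic suffix $w'$ of $w$. By \eqref{suffix} we have $N(w',b)\geq j$. Hence $b$ is transmitted at once, with probability $N(w',b)/(N(w',b)+1)\geq j/(j+1)$.
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{main}
For every choice of the strings $d_n$, we have $R_{\PPMun}(S)=0$. More precisely, the bits of $S_n$ cost at most $(7\cdot2^n+6n^4)\log n$ in total for $n\geq3$, and
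\[
|\PPMun(S\uh m)|=O\!\left(\frac{m\log\log m}{\log m}\right).
\]
\end{theorem}

\begin{proof}
Let $n\geq3$. Every row of $S_n$ contains $y=d_n[n..2^n-1]$, so the copy of $y$ in row $j$ has at least $j$ earlier copies. For $j\geq1$, apply Lemma \ref{repeat} to this copy with $u=y\uh n$. By Lemma \ref{any} we may take $M=n^3$. The row has $n$ bits outside $y$ and $n$ bits in $u$, so all but at most $n^3+2n$ of its bits cost at most $\log(1+1/j)$ each.

The exceptional bits of rows $1,\dots,n-1$ number at most $(n-1)(n^3+2n)\leq n^4$. Bound their costs, and those of the $2^n$ bits of row $0$, by Lemma \ref{any}. The cost of $S_n$ is then at most
\[
(2^n+n^4)\cdot6\log n+2^n\sum_{j=1}^{n-1}\log\frac{j+1}{j}=(7\cdot2^n+6n^4)\log n.
\]
Costs are non-negative, so summing over sections shows that any prefix $S\uh m$ ending in $S_n$ is encoded in $O(2^n\log n)$ bits. By \eqref{length}, this is $O(m\log n/n)$ and $n=\Theta(\log m)$.
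\end{proof}

With Lemma \ref{normal}, this gives the following.

\begin{corollary}[Jordon and Moser]
Some normal sequence has worst-case compression ratio $0$ under \PPMun{}.
\end{corollary}

\begin{remark}
The quantitative estimate of \cite[Theorem 4.8]{jm} also follows. The count in the proof of Lemma \ref{any} is $(1/2+o(1))n^3$, so for large $n$ each bit of $S_n$ costs at most $6\log n-1$. The same calculation then bounds the cost of $S_n$ by $7\cdot2^n\log n$ for large $n$, which is below the bound stated there.
\end{remark}

\subsection{Comparison of \PPMk{k} and \PPMun}

For Bounded PPM, normality alone determines the ratio. This sharpens the lower bound of $1/2$ in \cite[Theorem 4.11]{jm}.

\begin{theorem}\label{bounded}
For every $k\geq0$ and every normal sequence $X$, we have $\rho_{\PPMk{k}}(X)=R_{\PPMk{k}}(X)=1$.
\end{theorem}

\begin{proof}
Once all strings of length $k+1$ have occurred, the encoder always uses the context $w$ of length $k$ and never escapes. After reading $x=X\uh m$, it gives the next bit $b$ the probability
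\[
\frac{\occ{wb}{x}}{\occ{w0}{x}+\occ{w1}{x}+2}.
\]
By normality this tends to $1/2$ for each of the finitely many pairs $(w,b)$. So the cost of the $m$th bit tends to $1$, and so does the average cost.
\end{proof}

\section{Lempel-Ziv 78}

LZ \cite{lz} keeps a dictionary which initially contains only $\lambda$. Its next \emph{phrase} is the shortest prefix of the unread input that is not in the dictionary, and this phrase is then added to the dictionary. The last phrase of a finite input may be incomplete. A phrase $zb$ is encoded as the dictionary index of $z$, in a fixed prefix-free code, followed by the bit $b$. We call the index code \emph{efficient} if index $i$ takes at most $(1+o(1))\log i$ bits.

It is well known that LZ cannot compress a sequence that lists all strings in order of length. We include the argument in collecting our results.

\begin{theorem}\label{compare}
For every choice of the strings $d_n$, the sequence $S$ is normal and
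\begin{enumerate}
\item $R_{\PPMun}(S)=0$,
\item $\rho_{\PPMk{k}}(S)=1$ for every $k\geq0$,
\item $\rho_{\LZ}(S)\geq1$, with equality if the index code is efficient.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{normal} and Theorems \ref{main} and \ref{bounded}, only the last item remains. The phrases of $S$ are exactly the pieces of Lemma \ref{enum}. Indeed, by induction, when a piece is reached the dictionary contains all shorter strings but not the piece itself.

Let $S\uh m$ end in $S_n$ and have $c$ complete phrases, so that $2^n-2\leq c<2^{n+1}$. These phrases are distinct, and so are their encodings. Fewer than $2^{n+1}/n$ strings are shorter than $n-\log n$. Hence both $m$ and $|\LZ(S\uh m)|$ are at least
\[
(c-2^{n+1}/n)(n-\log n)=(1-o(1))\,cn.
\]
Since $m\leq(c+1)n$, we get $\rho_{\LZ}(S)\geq1$. With an efficient code each phrase takes at most $(1+o(1))n$ bits, so $|\LZ(S\uh m)|\leq(1+o(1))\,cn$ and equality holds.
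\end{proof}

Each $d_n$ can be chosen in at least two ways, since its bitwise complement is also a de Bruijn string, and $d_n$ is row $0$ of $S_n$. Theorem \ref{compare} thus applies to uncountably many sequences.

\section{Open Questions}

Is the rate $\log\log m/\log m$ in Theorem \ref{main} tight for every choice of the strings $d_n$? We have proved only the upper bound. Our argument also leaves untouched the question of Jordon and Moser about the reverse separation: is there a sequence which LZ compresses with ratio $0$ and \PPMun{} does not compress at all?

\end{document}
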